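# Exact exponents for relaxation and irreversibility in random Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Markov chains on $N$ states whose forward and backward weights form independent, identically distributed, exchangeable pairs. We assume that the log-weights obey a large deviation principle on the scale $\log N$, with a rate function that has no local minimum of positive finite height. With probability tending to one, and up to factors $N^{o(1)}$, we determine every relaxation time, every ranked stationary probability, and the mixing time. If the dominant transitions out of a typical state are asymmetric on this scale, the entropy production rate is the reciprocal of the mean relaxation time, to the same accuracy. For the lognormal $\epsilon$–$\gamma$ ensemble of Mosam and De Giuli, at fixed $\epsilon\log N$, this yields the phase diagram. Relaxation times that grow as a power of $N$ occur only for $\gamma<0$, beyond a line that differs from the prediction of the elliptic law. For $-1<\gamma<0$ there is a second line, at which entropy production falls from order $\log N$ to a negative power of $N$. For $\gamma<0$ and strong enough disorder, the stationary distribution condenses on pairs of states with Poisson–Dirichlet weights.

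---

Long relaxation times and broken detailed balance have both been proposed as signatures of the working brain [1,2]. To interpret either one, we need to know how they are related in a large dynamical system with no special design.

Mosam and De Giuli [3], extending Ref. [4], posed this question for a Markov chain with lognormal weights. A parameter $\epsilon$ controls the spread of the weights, and a parameter $\gamma$ couples each weight to its reverse. Extrapolating the elliptic law, they predicted that long relaxation times appear at $\epsilon_c\sim 1/(2\log N)$ for every $\gamma>-1$. They left open whether this can be proved in the limit $N\to\infty$ at fixed $\epsilon/\epsilon_c$. Their simulations also showed a peak in entropy production for $\gamma<0$.

Existing theorems do not cover this limit. For a fixed weight distribution of finite variance, independent weights give the circular law [5] and an asymptotically uniform stationary distribution [6]. Calvert [7] extended uniformity to correlated pairs and computed the entropy production. For heavy tails, results are available in two extreme cases: symmetric weights, where the stationary distribution is explicit [8], and independent rows, where the walk rarely backtracks [9,10]. In between, the stationary distribution has no tractable formula and the walk can backtrack for a very long time.

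Here we treat this intermediate regime for a class of weight distributions defined by a large deviation principle. We show that rare pairs of states, joined by large weights in both directions, determine the exponents of the relaxation times, the stationary distribution and the entropy production. In the $\epsilon$–$\gamma$ ensemble there are two trapping transitions, both confined to $\gamma<0$. Neither follows the predicted locus.

The physical picture combines Derrida's random energy model [11] with Bouchaud's trap model [12]. The former has been applied to random grammars in the analogous limit [13]. The proofs borrow a time change used for trap models (see, e.g., [14]), the annealed many-walker method of Ref. [10], and Fill's use of singular values [15]. The main new step is a heat kernel bound that holds despite dependent rows and backtracking (Lemma 3).

Section I states the general results, on relaxation in IB, entropy production in IC and predictive information in ID. Section II applies them to the $\epsilon$–$\gamma$ ensemble. The longer proofs are in Appendices A–E.

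## I. THEORY

### A. Markov ensembles

Given positive weights $Q_{ab}$ on $N$ states, the probability of a step from $a$ to $b$ is
$$M_{ab}=Q_{ab}\Big/\sum_c Q_{ac}.$$
This is the transpose of the convention in Ref. [3]. The stationary distribution is $\pi$.

The pairs $(Q_{ab},Q_{ba})$, $a<b$, are independent copies of one pair. Its law may depend on $N$ and is invariant under exchange of the two entries. The diagonal weights are independent, of each other and of the pairs, and have the same marginal law. We call $(x,y)=(\log_NQ_{ab},\log_NQ_{ba})$ the *type* of $(a,b)$, and assume throughout:

**(H1)** There is a function $J:\mathbb R^2\to[0,\infty]$ with compact sublevel sets such that, for closed $C$ and open $O$,
$$\mathbb P(\text{type}\in C)\le N^{-\inf_CJ+o(1)},\qquad \mathbb P(\text{type}\in O)\ge N^{-\inf_OJ-o(1)}.$$

**(H2)** Every point with $0<J<\infty$ is a limit of points with smaller $J$.

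The function $J$ is symmetric and has minimum zero. Every convex $J$ satisfies (H2). Examples include lognormal weights with log-variance proportional to $\log N$ and any fixed correlation, as well as independent or symmetric Pareto weights of any index.

An event holds *with high probability* (whp) if its probability tends to one. We write $X\lesssim Y$ if, for every $\eta>0$, whp $X\le N^\eta Y$ simultaneously for all values of the free indices. We write $X\doteq Y$ if $X\lesssim Y\lesssim X$. Limits of random variables are in probability unless stated otherwise. All results thus concern typical samples.

Three quantities govern the answer:
$$f=\max_{J(x,y)\le1}\,[\,1-J(x,y)+x\,],\tag{1}$$
$$z(u)=\max_{J(x,y)\le 2-u}\,[\min(x,y)-f]_+,\qquad 0\le u\le1,\tag{2}$$
$$\kappa=\max_{0\le u\le1}\,[\,u+z(u)-1\,].\tag{3}$$

Informally, a typical row of $Q$ sums to $N^f$. A pair whose two weights both exceed $N^{f+t}$ holds the walk for $N^t$ steps, and $N^{z(u)}$ is the holding time of the $N^u$-th deepest such trap.

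The function $z$ is nonincreasing. It is continuous, from the left by compactness of the sublevel sets and from the right by (H2). Since $J\le1$ implies $x\le f$, we have $z(1)=0$ and $\kappa\ge0$.

### B. Criticality

Order the eigenvalues of $M$ as $1=\lambda_0>|\lambda_1|\ge\dots\ge|\lambda_{N-1}|$, and set
$$\tau_k=\frac1{1-|\lambda_k|},\qquad \bar\tau=\frac1{N-1}\sum_{k=1}^{N-1}\tau_k .$$
The time $\tau_k$ differs by at most one from the relaxation time $-1/\log|\lambda_k|$ of Ref. [3]. Let $\pi_{(k)}$ be the $k$-th largest stationary probability. Let $t_{\rm mix}$ be the first time at which the total variation distance to $\pi$ is at most $1/4$ from every initial state.

**Theorem 1.** *Under (H1) and (H2), simultaneously for all $k$,*
$$\tau_k\doteq N^{z(\log_Nk)},\qquad \pi_{(k)}\doteq N^{z(\log_Nk)-1-\kappa}.\tag{4}$$
*Moreover, $t_{\rm mix}\doteq N^{z(0)}$ and $\bar\tau\doteq N^\kappa$.*

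In particular, $\pi_{(k)}\doteq\tau_k/\sum_j\tau_j$ for $k<N$. The ranked occupation probabilities reproduce the relaxation spectrum, although $M$ need not be reversible.

For independent Pareto weights of index $\alpha>0$, we have $J=\alpha(x+y)$ on the positive quadrant and $z\equiv0$. Every state then has $\pi_a\doteq1/N$, even when the weights have infinite mean.

When a typical row has no dominant entry and there are no traps, more is true.

**Theorem 2.** *Assume (H1) and (H2). Suppose that $x<f$ wherever $J\le1$, and that $\min(x,y)<f$ wherever $J\le2$. Then there is $c>0$ such that $|\lambda_1|\le N^{-c}$ whp.*

Both theorems are proved in Appendix C.

### C. Entropy production

The entropy production per step is
$$\Sigma=\sum_{a,b}\pi_aM_{ab}\log\frac{\pi_aM_{ab}}{\pi_bM_{ba}} .$$

**Theorem 3.** *Under (H1) and (H2), $\Sigma\,\bar\tau\lesssim1$. If the maximum in Eq. (1) is attained at some point with $x\ne y$, then*
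$$\Sigma\doteq N^{-\kappa}\doteq 1/\bar\tau .\tag{5}$$

Equation (5) is a precise relation between criticality and irreversibility, and the weight distribution drops out of it. The reason is that a trap can carry a very large flux in both directions, while its net current is limited by the ordinary transitions that feed it. Time spent in traps therefore dilutes the entropy production. The proof is in Appendix D.

The mean relaxation time cannot be replaced by the longest one. In Section II we find a phase where $\tau_1$ is a positive power of $N$ while $\Sigma$ is of order $\log N$. For general jump processes, Shiraishi [16] has shown that the second eigenvalue does not bound the entropy production.

### D. Predictive information

For a stationary chain the predictive information is $I_{\rm pred}=H_\pi-H_d$ [3,4], where
$$H_\pi=-\sum_a\pi_a\log\pi_a,\qquad H_d=-\sum_{a,b}\pi_aM_{ab}\log M_{ab}.$$

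**Theorem 4.** *Assume (H1) and (H2), and suppose that Eq. (3) has a unique maximizer $u_\ast$. Then $H_\pi/\log N\to u_\ast$. In addition:*

*(i) If $u_\ast<1$, then $H_d/\log N\to0$.*

*(ii) If $u_\ast=1$ and Eq. (1) has a unique maximizer $(x_0,y_0)$, then $H_d/\log N\to f-x_0$ and $\Sigma/\log N\to x_0-y_0$.*

This is also proved in Appendix D.

## II. APPLICATIONS

### A. Phase diagram of the $\epsilon$–$\gamma$ ensemble

In the ensemble of Ref. [3], $\log Q_{ab}$ and $\log Q_{ba}$ are centered, jointly Gaussian variables with variance $1/(2\epsilon)$ and correlation $-\gamma$. We fix $\gamma\in[-1,1]$ and $\beta>0$, and let
$$\epsilon\log N\to\frac1{4\beta^2}.\tag{6}$$
The predicted locus for $\gamma>-1$ is $\beta^2=1/2$. Assumptions (H1) and (H2) hold with
$$J(x,y)=\frac1{8\beta^2}\left[\frac{(x+y)^2}{1-\gamma}+\frac{(x-y)^2}{1+\gamma}\right],$$
where at $\gamma=\pm1$ we read $0/0$ as $0$ and a positive number divided by zero as $\infty$.

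For $\gamma\ge0$ set $\beta_1=\beta_2=\infty$. For $\gamma<0$ set
$$\beta_1=\sqrt{1-\gamma}-\sqrt{-\gamma},\qquad
\beta_2=\begin{cases}\dfrac1{2(\sqrt{1-\gamma}-1)},&-\tfrac79\le\gamma<0,\\[3mm]\dfrac1{1-\sqrt{(1+\gamma)/2}},&-1\le\gamma\le-\tfrac79 .\end{cases}\tag{7}$$

**Theorem 5.** *In the limit (6), Eq. (4) holds with*
$$z(u)=\Big[\beta\sqrt{2(1-\gamma)(2-u)}-f\Big]_+,\qquad f=\begin{cases}1+\beta^2,&\beta\le1,\\2\beta,&\beta\ge1.\end{cases}$$

*(i) If $\beta<\min(1,\beta_1)$, then $|\lambda_1|\le N^{-c}$ whp for some $c>0$.*

*(ii) The exponent $z(0)$ of $\tau_1$ and $t_{\rm mix}$ is positive if and only if $\beta>\beta_1$.*

*(iii) If $\beta<\beta_2$, then $\kappa=0$ and*
$$\frac{\Sigma}{\log N}\to2(1+\gamma)\beta\min(\beta,1),\qquad\frac{I_{\rm pred}}{\log N}\to\min(\beta^2,1).$$

*(iv) If $\beta>\beta_2$, then $\bar\tau\doteq N^\kappa$ with the positive exponent*
$$\kappa=\begin{cases}1-2\beta+\tfrac12\beta^2(1-\gamma),&\beta\sqrt{1-\gamma}\le2,\\2\beta(\sqrt{1-\gamma}-1)-1,&\beta\sqrt{1-\gamma}\ge2.\end{cases}$$
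*In this case $I_{\rm pred}/\log N\to[2-\tfrac12\beta^2(1-\gamma)]_+$, and $\Sigma\doteq N^{-\kappa}$ provided $\gamma>-1$.*

*Proof.* At fixed $x$, the function $J$ has its unique minimum $x^2/(4\beta^2)$ at $y=-\gamma x$. The unique maximizer in Eq. (1) is therefore $x_0=2\beta\min(\beta,1)$, $y_0=-\gamma x_0$, which gives $f$.

Put $\rho=\sqrt{1-\gamma}$. By symmetry and convexity, the maximum of $\min(x,y)$ on $\{J\le2-u\}$ is attained on the diagonal, and equals $\beta\rho\sqrt{2(2-u)}$. This gives $z$. The inequality $2\beta\rho>f$ holds exactly when $\beta>\beta_1$, proving (ii). The hypotheses of Theorem 2 read $2\beta<f$ and $2\beta\rho<f$, proving (i).

If $\gamma\ge0$, then $z\equiv0$ and $u_\ast=1$. If $\gamma<0$, write
$$u+z(u)-1=\max\{u-1,\,g(u)\},\qquad g(u)=u-1+\beta\rho\sqrt{2(2-u)}-f .$$
The function $g$ is strictly concave. Its maximum $G(\beta)$ is attained at the point of $[0,1]$ nearest to $2-\beta^2\rho^2/2$. For $\beta\rho<\sqrt2$ this gives $G=\sqrt2\,\beta\rho-f<0$. For $\beta\rho\ge\sqrt2$ we have $f=2\beta$, and $G$ is given by the two expressions in (iv).

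On the latter range $G$ is convex in $\beta$, being a maximum of affine functions, and it tends to infinity. It starts at $2-2\sqrt2/\rho$, which is negative for $\gamma>-1$, so it has exactly one zero. For $\gamma=-1$ it starts as $(\beta-1)^2$ at $\beta=1$. Since $G(2/\rho)=3-4/\rho$, the zero lies on the quadratic branch exactly when $\gamma\le-7/9$. Solving $G=0$ gives $\beta_2$.

Thus Eq. (3) has the unique maximizer $u_\ast=1$ for $\beta<\beta_2$, and $u_\ast=[2-\beta^2\rho^2/2]_+<1$ for $\beta>\beta_2$. Theorems 1, 3 and 4 now give (iii) and (iv). $\square$

The line $\beta_1$ crosses the predicted locus only at $\gamma=-1/8$. For $\gamma>-1/8$, all nontrivial eigenvalues tend to zero on that locus. For $\gamma<-1/8$, polynomially long relaxation times appear before it is reached.

Between $\beta_1$ and $\beta_2$, the slow modes come from rare traps of vanishing stationary weight, as in a Griffiths phase [17]. At $\beta_2$ the traps take over the stationary state. For $-1<\gamma<0$, the limits of both $\Sigma/\log N$ and $I_{\rm pred}/\log N$ drop discontinuously there.

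### B. Variability in the condensed phase

When $u_\ast=0$, the limiting law of $\pi$ can be identified. The Poisson–Dirichlet law ${\rm PD}(\alpha)$, $0<\alpha<1$, is obtained by ranking the points of a Poisson process of intensity $\alpha s^{-1-\alpha}ds$ and dividing them by their sum [18].

**Theorem 6.** *In the limit (6), let $\gamma<0$ and $\beta>\max(\beta_2,2/\sqrt{1-\gamma})$. Then, in the sense of finite-dimensional distributions,*
$$(\pi_{(1)},\pi_{(2)},\dots)\Longrightarrow\tfrac12(p_1,p_1,p_2,p_2,\dots),\qquad (p_i)\sim{\rm PD}(\alpha),\quad\alpha=\frac2{\beta\sqrt{1-\gamma}} .$$

The stationary state therefore fluctuates from sample to sample even as $N\to\infty$. This form of limit is known for reversible chains with heavy tails [8]. Here it appears for every $\gamma<0$, however weak the correlation. The proof is in Appendix E.

### C. Comparison with simulations and data

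The theorems are asymptotic and the systems of Ref. [3] are small, so the following comparisons are only indicative.

The estimate $\Sigma\approx(1+\gamma)/(2\epsilon)$ of Ref. [3] agrees with Theorem 5(iii) up to $\beta=1$. The peak in $\Sigma$ observed for $\gamma<0$ is consistent with the transition at $\beta_2$, which exists only for those $\gamma$. In terms of $\epsilon/\epsilon_c\to1/(2\beta^2)$, this transition lies at $0.30$ for $\gamma=-0.9$ and at $0.14$ for $\gamma=-0.6$. The reported peaks of $I_{\rm pred}$ lie between $0.1$ and $0.3$.

The mean parameters reported for fMRI and EEG correspond to $(\beta,\gamma)\approx(0.69,-0.32)$ and $(0.80,-0.42)$. Both points fall between $\beta_1$ and $\beta_2$.

## III. CONCLUSION

Under (H1) and (H2), the single function $z(u)$ gives the exponents of all relaxation times and all ranked stationary probabilities. When the dominant transitions are asymmetric, it also gives the exponent of the entropy production, through $\Sigma\,\bar\tau\doteq1$. In the $\epsilon$–$\gamma$ ensemble at fixed $\epsilon\log N$, heterogeneity alone never produces polynomially slow relaxation. A positive correlation between forward and backward weights is required.

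The exponents do not resolve factors $N^{o(1)}$. In particular, for $\gamma\ge0$ and $\beta\ge1$ we have shown that $\tau_1$ is subpolynomial, but not that it is bounded. The widths of the transition windows also remain open.

## Appendix A: Structure of the weights

We replace $Q$ by $W=N^{-f}Q$, which leaves $M$ unchanged. Types and $J$ are translated accordingly, so that $f=0$ from now on. By Eq. (1), $J>1$ whenever $\max(x,y)>0$. Also
$$1-J(x,y)+\min(x,0)\le0,\tag{A1}$$
with equality exactly at the maximizers of Eq. (1). Varadhan's lemma [19], applied to the continuous function $\min(x,0)$, which is bounded above, then gives
$$\mathbb E\min(W_{ab},1)\le N^{-1+o(1)}.\tag{A2}$$

We use the following case of the matrix Bernstein inequality [20]. Suppose $X$ has entries in $[0,L]$, independent across unordered pairs, with off-diagonal mean $\mu$. Then whp
$$\|X-\mu\mathbf 1\mathbf 1^T\|=O\big(\sqrt{N\mu L\log N}+L\log N\big).\tag{A3}$$

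Fix $0<\delta<1/20$. A pair of distinct states is *strong* if $\max(W_{ab},W_{ba})\ge N^\delta$, and *weak* otherwise. A state is *ordinary* if it belongs to no strong pair. A pair is *isolated* if neither of its states belongs to another strong pair.

**Lemma 1.** *There are constants $c,K>0$ and a deterministic $r=r_N\le1$ with the following properties. Call $a\to b$ downhill if $a\neq b$ and $W_{ab}\ge\max(r,W_{ba})$. Let $\xi_{ab}$ be the indicator of this event, and let $d=N\,\mathbb E\xi_{12}$. Then $d\ge N^c$ and $rd\ge N^{-\delta}$ for large $N$, and whp:*

*(a) All weights lie in $[N^{-K},N^K]$, and all diagonal weights are below $N^\delta$.*

*(b) The strong pairs form a forest covering at most $N^{1-c}$ states, with at most $K$ states per component.*

*(c) For every $a$, $\;W_{aa}+\sum_{b:\{a,b\}\text{ weak}}(W_{ab}+W_{ba})\le N^{2\delta}$.*

*(d) Every state has at least $d/2$ outgoing downhill edges, and at least $d/2$ incoming downhill edges from ordinary states. Moreover, $\|\xi-(d/N)\mathbf 1\mathbf 1^T\|\le d/4$.*

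*Proof.* Since $\inf\{J:\max(x,y)\ge\delta\}>1$, a pair is strong with probability at most $N^{-1-2c}$, for some $c>0$. This and the compactness of $\{J\le3\}$ give (a) by union bounds.

The expected number of trees of strong pairs on $K+1$ states is $O(N^{1-2cK})$. The expected number of cycles of length at most $K$ is $o(1)$, and that of strong pairs is at most $N^{1-2c}$. Taking $K$ large gives (b).

The sum in (c) has independent terms, each at most $2N^\delta$ once the diagonal weight is truncated as in (a). By Eq. (A2) its mean is at most $N^{\delta+o(1)}$. Chernoff's bound gives (c).

By (H2), at or near a maximizer of Eq. (1) there is a point $(x_1,y_1)$ with $J_1:=J(x_1,y_1)<1$ and $1-J_1+x_1>-\delta/2$. Take $r=N^{x_1-\delta/4}\le1$. By exchangeability,
$$d\ge\tfrac N2\,\mathbb P(W_{12}\ge r)\ge N^{1-J_1-o(1)} .$$
This proves the claims on $d$, after decreasing $c$.

The outgoing degrees in (d) follow from Chernoff's bound, and the norm estimate from Eq. (A3). For the incoming degree of $b$, consider the set of states lying in a strong pair that does not contain $b$. This set is independent of the pairs containing $b$, and has size $o(N)$ when (b) holds. Chernoff's bound therefore gives at least $2d/3$ downhill edges into $b$ from outside the set, whp for all $b$. Fewer than $K$ of them come from strong partners of $b$. $\square$

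We denote the event (a)–(d) by $\mathcal G$.

**Lemma 2.** *For closed $C$, the number of pairs with type in $C$ is $\lesssim N^{2-\inf_CJ}$, and is zero whp if $\inf_CJ>2$. If an open set $O$ contains a point $p$ with $J(p)<2$, the number of isolated pairs with type in $O$ is $\gtrsim N^{2-J(p)}$.*

*Proof.* The first statement is Markov's inequality. The number of $a<b$ with type in $O$ is binomial with mean at least $N^{2-J(p)-o(1)}$, so it is concentrated. Given its own weights, a pair fails to be isolated with probability at most $2N^{-2c}$. By Markov's inequality, the nonisolated pairs are a vanishing fraction. $\square$

## Appendix B: Heat kernel and stationary fluxes

For a set $U$ of states, let $p^U_t$ be the transition kernel of the continuous-time chain on $U$ with jump rates $W_{ab}$.

**Lemma 3.** *Let $T=N^{2\delta}$. Whp, for all $U$ with $|U|\ge N-1$, all $v,w\in U$ and all $t\ge T$,*
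$$p^U_t(v,w)\le N^{-1+18\delta}.$$

*Proof.* By the Markov property it suffices to take $t=T$. Fix $U,v,w$ and an integer $k>4/\delta$. Given $W$, the number $p_T^U(v,w)^k$ is the probability that $k$ independent walks started at $v$ are all at $w$ at time $T$. We show that such walks must create many cycles, and that this is unlikely. A probability is called negligible if it is smaller than every power of $1/N$.

*Step 1: a walk escapes from any graph of bounded degree.* The *reduced path* $\omega_t$ of a walk is obtained by erasing every immediate reversal as it occurs. It is a Markov chain on nonbacktracking paths from $v$: a jump to the penultimate state of the path deletes the last edge, and any other jump appends an edge.

Fix $W$ in $\mathcal G$ and an undirected graph $H$ with degrees at most $2k$. Define
$$\phi(\omega)=\prod_{(a\to b)\in\omega}\theta_{ab},\qquad\theta_{ab}=\begin{cases}\dfrac{W_{ab}}{W_{ab}+r},&a\to b\text{ downhill and }\{a,b\}\notin H,\\[2mm]1,&\text{otherwise.}\end{cases}$$
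Let $\mathcal L$ be the generator of $\omega_t$. We bound the contributions to $\mathcal L\phi/\phi$.

Deleting a last edge $a\to b$ contributes $W_{ba}(1/\theta_{ab}-1)$, which is either $0$ or $rW_{ba}/W_{ab}\le r$. Appending an edge never increases $\phi$. Appending a downhill edge $b\to e$ outside $H$ contributes $-rW_{be}/(W_{be}+r)\le-r/2$, and at least $d/2-2k-2$ such edges are available.

Hence $\mathcal L\phi\le-(rd/5)\phi$ for large $N$. Since $\phi=1$ on paths contained in $H$,
$$\mathbb P(\omega_T\subset H\mid W)\le e^{-rdT/5}\le e^{-N^\delta/5}.\tag{B1}$$

*Step 2: walks with a common endpoint create cycles.* Suppose the first $j$ walks end at $w$, and let $H_j$ be the undirected union of their reduced paths. This graph is connected. Let $\chi_j$ be its cycle rank, namely the number of edges minus the number of vertices plus one. Every vertex other than $v,w$ has degree at least two, and $\sum_a(\deg a-2)=2\chi_j-2$. All degrees are therefore at most $2\chi_j+2$.

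Suppose the next reduced path also ends at $w$ and is not contained in $H_j$. Follow it from its first new edge until it first reaches a vertex already present. Since it does not backtrack, it closes a cycle, so $\chi_{j+1}\ge\chi_j+1$.

Consequently, if all $k$ walks end at $w$ and $\chi_k\le k-2$, then for some $j\ge1$ the $(j+1)$-th reduced path lies in $H_j$, a graph with degrees at most $2k$. By Eq. (B1), this has negligible probability on $\mathcal G$.

*Step 3: many cycles are unlikely.* We now average over $W$ as well. Drive each walk by its own Poisson clocks, one of rate $W_{ab}$ for each ordered pair. The *mark* of an unordered pair consists of its two weights and its $2k$ clocks. Marks of different pairs are independent. A pair is *active* if one of its clocks rings before $T$. By Eq. (A2), this has probability
$$q\le2kT\,\mathbb E\min(W_{ab},1)\le N^{-1+3\delta}.$$

Run the walks one after another. When a state is first visited, *query* it by revealing the marks of all pairs containing it. A state is *seen* if it is $v$ or belongs to a revealed active pair. Abort if more than $n=N^{5\delta}$ queries are needed, or once more than $n'=N^{9\delta}$ states are seen.

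On $\mathcal G$, each walk crosses weak pairs at rate at most $N^{2\delta}$ and visits at most $K$ states between such crossings. Its number of crossings is dominated by a Poisson variable of mean $N^{4\delta}$. The number of active pairs revealed in $n$ queries is dominated by a binomial variable of mean $nNq\le N^{8\delta}$. So the probability that $\mathcal G$ holds and we abort is negligible.

The revealed active pairs form a connected graph, which contains $H_k$ if we do not abort. Its cycle rank grows only when a newly revealed active pair joins the queried state to a state already seen. At most $nn'$ pairs are candidates for this. Each is active with probability $q$, conditionally on everything revealed earlier. The probability of reaching cycle rank $k-1$ is thus at most $(nn'q)^{k-1}\le N^{-(1-17\delta)(k-1)}$.

Together, the three steps give
$$\mathbb E\big[1_{\mathcal G}\,p^U_T(v,w)^k\big]\le2N^{-(1-17\delta)(k-1)} .$$
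By Markov's inequality, $\mathbb P(\mathcal G,\ p^U_T(v,w)>N^{-1+18\delta})\le2N^{1-k\delta}$. A union bound over the $O(N^3)$ triples $(U,v,w)$ finishes the proof. $\square$

Let $\nu$ be the stationary measure of the continuous-time chain on all $N$ states, normalized by $\sum_a\nu_a=N$. Define
$$Z_a=\sum_bW_{ab},\qquad F_{ab}=\nu_aW_{ab},\qquad F_a=\nu_aZ_a,\qquad A=\sum_aF_a .$$
Stationarity reads $\sum_aF_{ab}=F_b$. Hence $\pi_a=F_a/A$ and $\pi_aM_{ab}=F_{ab}/A$. Define also the depth
$$D_a=\max\Big\{1,\ \max_{b\ne a}\min(W_{ab},W_{ba})\Big\}.$$

**Lemma 4.**

*(i) $\nu_a\lesssim1$.*

*(ii) $F_a\gtrsim1$. In particular, $\nu_a\gtrsim N^{-2\delta}$ for ordinary $a$.*

*(iii) $\sum_b|F_{ab}-F_{ba}|\lesssim1$. Moreover, $F_{ab}\lesssim\min\{W_{ab},\max(1,W_{ba})\}$ and $F_a\lesssim D_a$.*

*(iv) For isolated strong pairs, $\max(F_{ab},F_{ba})\gtrsim N^{-5\delta}\min(W_{ab},W_{ba})$.*

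*Proof.* (i) Apply Lemma 3 to $\nu=\nu p_T$, with $\delta$ arbitrarily small.

(ii) Keep $r,d,c$ from Lemma 1. Apply Lemma 3 with a smaller parameter $\delta'$ such that $\eta:=18\delta'\le\min(\delta,c/2)$, and put $T=N^{2\delta'}$. Fix $a\ne v$, let $U$ be the set of all states except $a$, and set
$$B=\Big\{b\in U:\int_T^{T+1}p^U_t(v,b)\,dt\ge\frac1{2N}\Big\}.$$
The integrals sum to one and each is at most $N^{-1+\eta}$, so $|B|\ge N^{1-\eta}/2$. The set $B$ is independent of the pairs containing $a$. By Chernoff's bound, whp for all $a$ and $v$, the subset $B'=\{b\in B:W_{ba}\ge r\}$ has at least $dN^{-\eta}/4$ elements.

Until it hits $a$, the full chain is the chain on $U$ killed at rate $W_{ba}$ when at $b$. Let $\ell\le1$ be the time that the chain on $U$ spends in $B'$ during $[T,T+1]$. Given $W$, the probability of hitting $a$ from $v$ by time $T+1$ is at least
$$\mathbb E_v[1-e^{-r\ell}]\ge\frac r2\,\mathbb E_v\ell\ge\frac{rdN^{-\eta}}{16N}\ge\frac{N^{-1-2\delta}}{16}.$$
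This holds for every $v$, so the mean hitting time of $a$ is at most $N^{1+4\delta}$.

The mean holding time at $a$ is at most $2/(rd)\le2N^\delta$. By Kac's formula, the mean return time to $a$ equals $N/[\nu_a(Z_a-W_{aa})]$. Therefore $F_a\ge N^{-4\delta}/2$, and $\delta$ is arbitrary. The second claim follows because ordinary states have $Z_a\le N^{2\delta}$.

(iii) By (i) and Lemma 1(c), the total flux on the loop and the weak pairs at any state is $\lesssim N^{2\delta}$. Given a strong pair $\{a,b\}$, delete it from the forest, and let $C$ be the component of $a$. The net flux out of $C$ is zero, and every other pair leaving $C$ is weak. Hence $|F_{ab}-F_{ba}|\lesssim N^{2\delta}$.

Each state has fewer than $K$ strong partners and $\delta$ is arbitrary, so the first claim follows. The second follows from (i) and $F_{ab}\le F_{ba}+|F_{ab}-F_{ba}|$. For the third, sum the second over the strong partners of $a$ and add the remaining flux.

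(iv) By (ii) and Lemma 1(d), the flux into $\{a,b\}$ from ordinary states is $\gtrsim rdN^{-2\delta}\ge N^{-3\delta}$. The flux out of $\{a,b\}$ is at most $(\nu_a+\nu_b)N^{2\delta}$. Hence $\max(\nu_a,\nu_b)\gtrsim N^{-5\delta}$. $\square$

## Appendix C: Proofs of Theorems 1 and 2

Write $u_k=\log_Nk$, and let a subscript $(k)$ denote the $k$-th largest value. Ranked sequences are monotone and $z$ is continuous. Bounds proved at each fixed $u$ therefore extend to all $k$ simultaneously, by using a finite grid of values of $u$.

*Counting traps.* If $t>z(u)$, then $\inf\{J:\min(x,y)\ge t\}>2-u$. By Lemma 2, whp fewer than $N^u$ states have $D_a\ge N^t$. Hence
$$D_{(k)}\lesssim N^{z(u_k)}.\tag{C1}$$
If $0<t<z(u)$, then by (H2) the open set $\{\min(x,y)>t\}$ contains a point with $J<2-u$. For $\delta<t/4$, Lemma 2 gives whp
$$\text{at least }4N^u\text{ isolated strong pairs with }\min(W_{ab},W_{ba})>N^t .\tag{C2}$$
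Being isolated and strong, these pairs are disjoint.

*Stationary distribution.* Equation (C1) and Lemma 4(iii) bound $F_{(k)}$ from above. Equation (C2) and Lemma 4(ii),(iv) bound it from below. We obtain
$$F_{(k)}\doteq N^{z(u_k)},\qquad A\doteq\sum_kN^{z(u_k)}\doteq N^{1+\kappa}.\tag{C3}$$
For the last step, the $k$-th term is at most $N^{1+\kappa}/k$, while by monotonicity the sum is at least $\max_k kN^{z(u_k)}$. This proves the formula for $\pi_{(k)}$.

*Lower bound on relaxation times.* Each pair in Eq. (C2) has $M_{ab},M_{ba}\ge1-N^{2\delta-t}$. Take $n=2\lceil N^{t-3\delta}\rceil$. Both states of each pair then have $(M^n)_{aa}=1-o(1)$. All other diagonal entries of $M^n$ are nonnegative, so
$$7N^u\le\operatorname{tr}M^n\le1+\sum_{k\ge1}e^{-n/\tau_k}\le2+\#\{k:\tau_k\ge N^{t-4\delta}\}.$$
Together with $\tau_k\ge1$, this gives $\tau_k\gtrsim N^{z(u_k)}$.

*Upper bound on relaxation times.* For $h\in\mathbb R^N$, let $|h|$ be the Euclidean norm and let $\|h\|_F^2=\sum_aF_ah_a^2$. Stationarity gives
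$$\|h\|_F^2-\|Mh\|_F^2=\sum_{a,b}F_{ab}\,\big(h_b-(Mh)_a\big)^2 .$$
Suppose $\sum_bh_b=0$. Let $g$ equal $Mh$ on ordinary states and zero elsewhere. By Lemma 1(d),
$$\sum_{a\text{ ordinary}}\sum_b\xi_{ab}(h_b-g_a)^2\ge\frac d2|h|^2+\frac d2|g|^2-\frac d2|g||h|\ge\frac d4|h|^2 .$$
Each edge in this sum has $F_{ab}\gtrsim rN^{-2\delta}$, by Lemma 4(ii). Since $rd\ge N^{-\delta}$ and $\delta$ is arbitrary,
$$\|h\|_F^2-\|Mh\|_F^2\gtrsim|h|^2\qquad\text{for all }h\text{ with }\textstyle\sum_bh_b=0.\tag{C4}$$

Let $1=s_0\ge s_1\ge\cdots$ be the singular values of $M$ for the norm $\|\cdot\|_F$. Require also that $h$ vanish on the $k-1$ states with the largest $F_a$. This defines a subspace of codimension at most $k$, on which $\|h\|_F^2\le F_{(k)}|h|^2$. The min–max principle and Eq. (C4) give $1-s_k\gtrsim1/F_{(k)}$.

Weyl's inequality [21] states that $\sum_{i\le k}|\lambda_i|\le\sum_{i\le k}s_i$. Therefore
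$$\frac k{\tau_k}\ge\sum_{i=1}^k(1-|\lambda_i|)\ge\sum_{i=1}^k(1-s_i)\ge\frac k2\,\big(1-s_{\lceil k/2\rceil}\big).$$
So $\tau_k\lesssim F_{(\lceil k/2\rceil)}\doteq N^{z(u_k)}$. Summing as in Eq. (C3) gives $\bar\tau\doteq N^\kappa$.

*Mixing time.* The worst-case total variation distance after $n$ steps is at least $|\lambda_1|^n/2$ [22] and at most $s_1^n/\sqrt{\pi_{(N)}}$ [15]. Since $\pi_{(N)}\doteq N^{-1-\kappa}$, the bounds above give $t_{\rm mix}\doteq N^{z(0)}$. This completes the proof of Theorem 1. $\square$

*Proof of Theorem 2.* By compactness there is $\eta>0$ such that
$$\inf\{J:\max(x,y)\ge-\eta\}>1,\qquad\inf\{J:\min(x,y)\ge-\eta\}>2 .$$
Call a weight *large* if it is at least $N^{-\eta}$. Whp no diagonal weight is large and no pair has two large weights. As in Lemma 1(b), the pairs with a large weight form a forest covering at most $N^{1-c}$ states, with components of size at most $K$, for new constants $c$ and $K$.

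Let $B$ consist of the entries of $M$ at the large weights. It is supported on an oriented forest, so $B^K=0$. Also $\|B\|\le K$ and $|B\mathbf 1|^2\le N^{1-c}$.

Apply Eqs. (A2) and (A3) to the remaining weights, with $L=N^{-\eta}$. Lemma 1(d) gives $Z_a\gtrsim1$, so $M=B+v\mathbf 1^T+E$ for some vector $v$, with $\|E\|\lesssim N^{-\eta/2}$.

Let $\Pi=\mathbf 1\mathbf 1^T/N$. Since $M\Pi=\Pi$,
$$M-\Pi=M(\mathrm{Id}-\Pi)=B-B\Pi+E(\mathrm{Id}-\Pi).$$
Here $\|B\Pi\|\le N^{-c/2}$. Expanding the $K$-th power and using $B^K=0$, we find $\|(M-\Pi)^K\|\le N^{-c'}$ for some $c'>0$. A left eigenvector of $M$ with eigenvalue $\lambda\ne1$ annihilates $\mathbf 1$, so $\lambda$ is also an eigenvalue of $M-\Pi$. Hence $|\lambda|\le N^{-c'/K}$. $\square$

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We have
$$A\Sigma=\sum_{a<b}(F_{ab}-F_{ba})\log\frac{F_{ab}}{F_{ba}},$$
and every term is nonnegative. By Lemmas 1(a) and 4(i),(ii), the logarithms are $O(\log N)$. Lemma 4(iii) then gives $A\Sigma\lesssim N$. By Eq. (C3), $\Sigma\lesssim N^{-\kappa}\doteq1/\bar\tau$.

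Now let $(x_0,y_0)$ maximize Eq. (1), with $x_0\ne y_0$. By symmetry of $J$ we have $y_0<x_0\le0$, and $J(x_0,y_0)=1+x_0$. Take $\delta<(x_0-y_0)/5$. Lemma 2 provides $\gtrsim N^{1-x_0}$ isolated pairs whose type differs from $(x_0,y_0)$ by less than $\delta$ in each coordinate.

These pairs are weak, so their states are ordinary. Each has $F_{ab}\gtrsim N^{x_0-3\delta}$ and $F_{ba}\lesssim N^{y_0+\delta}\le N^{x_0-4\delta}$. Thus $A\Sigma\gtrsim N^{1-3\delta}$, and $\delta$ is arbitrary. $\square$

*Proof of Theorem 4.* Fix $\eta>0$. By Eq. (4) and the uniqueness of $u_\ast$, the ranks with $|u_k-u_\ast|\ge\eta$ have total stationary mass $o(1)$. On the other ranks, $-\log_N\pi_{(k)}$ is close to $1+\kappa-z(u_\ast)=u_\ast$ when $\eta$ is small. Since $-\log_N\pi_{(k)}$ is uniformly bounded, $H_\pi/\log N\to u_\ast$.

(i) Here $\kappa>0$. Take $2\delta<\kappa$. A stationary step fails to follow a strong pair with probability $\lesssim N^{1+2\delta}/A$, which tends to zero. Each state has fewer than $K$ strong partners, so $H_d\le\log2+\log K+o(\log N)$.

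(ii) Here $\kappa=0$. Set
$$\psi(x,y)=1-J(x,y)+\min(x,y_+).$$
We claim that $\psi<0$ on $\{J\le2\}$, except at $(x_0,y_0)$. If $\min(x,y)\le0$, then $\min(x,y_+)=\min(x,0)$, and the claim follows from Eq. (A1). Otherwise $u=2-J(x,y)$ lies in $[0,1)$, and $\psi\le u+z(u)-1<0$.

Let $O$ be an open neighborhood of $(x_0,y_0)$. By lower semicontinuity of $J$, we can cover $[-K,K]^2\setminus O$ by finitely many closed boxes $C$, each satisfying
$$\inf_CJ>2\qquad\text{or}\qquad1-\inf_CJ+\sup_C\min(x,y_+)<0 .$$
By Lemmas 2 and 4(iii), the total flux with type outside $O$ is $\lesssim N^{1-c'}$ for some $c'>0$. The loops carry total flux $\lesssim N^\delta$, by Eq. (A2) and Lemma 1(a). Since $A\doteq N$, the type of a stationary step converges to $(x_0,y_0)$. It is also bounded, by Lemma 1(a).

The terms $\log\nu_a-\log\nu_b$ cancel from $\Sigma$ by stationarity, so
$$\Sigma=\sum_{a,b}\pi_aM_{ab}\log\frac{W_{ab}}{W_{ba}},\qquad H_d=\sum_a\pi_a\log Z_a-\sum_{a,b}\pi_aM_{ab}\log W_{ab}.$$
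The first identity gives $\Sigma/\log N\to x_0-y_0$.

Ordinary states have $N^{-\delta}/2\le Z_a\le N^{2\delta}$. The other states number at most $N^{1-c}$, so they have stationary mass $o(1)$ because $u_\ast=1$. They also have $\log Z_a=O(\log N)$. As $\delta$ is arbitrary, $\sum_a\pi_a\log Z_a=o(\log N)$. Thus $H_d/\log N\to-x_0$, which is $f-x_0$ in the original coordinates. $\square$

## Appendix E: Proof of Theorem 6

Here $u_\ast=0$, and $z_0:=z(0)=1+\kappa>1$. For each pair put $S=\sqrt{W_{ab}W_{ba}}$ and $R_{ab}=W_{ab}/S$. The variables $S$ and $R_{ab}$ are independent, because their logarithms are uncorrelated and jointly Gaussian.

The rate function of $\log_NS$ is
$$j(t)=\frac{(t+2\beta)^2}{2\beta^2(1-\gamma)},\qquad j(z_0)=2,\qquad j'(z_0)=\alpha .$$
The Gaussian tail estimate gives, uniformly for $\log_Ns$ near $z_0$,
$$-\frac{d\log\mathbb P(S>s)}{d\log s}=j'(\log_Ns)+o(1).\tag{E1}$$

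Fix $\delta$, and call a pair *deep* if $S>N^{z_0-\eta}$. The expected number of deep pairs is at most $N^{\alpha\eta+o(1)}$. If $\eta\le\delta$ is small enough, first moment bounds show that whp there are $n\le N^\delta$ deep pairs, all isolated, and all with both weights at least $N^{z_0-2\delta}$.

Let $\mathcal F$ record the locations of the deep pairs, their ratios $R_{ab}$, and all other weights. Given $\mathcal F$, their values $S_1,\dots,S_n$ are independent, with tail $\bar G(s)=\mathbb P(S>s\mid S>N^{z_0-\eta})$.

*Step 1: $\nu$ is almost independent of the $S_i$.* The Markov chain tree theorem [23] states that $\nu_v$ is proportional to the total weight of the spanning trees directed toward $v$. The weight of a tree is the product of its rates.

Consider such a tree that uses neither edge of a deep pair $\{a,b\}$. One of the two states, say $a$, is not on the path from the other to $v$. Replacing the outgoing edge of $a$ by $a\to b$ gives another tree directed toward $v$. The original tree is determined by the new tree and the removed edge. The possible removed edges have total rate at most $N^{2\delta}$. So the trees missing this pair carry at most a fraction $N^{4\delta-z_0}$ of the total weight.

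The trees that use every deep pair therefore carry a fraction $1-o(1)$, uniformly in $v$. Each of them contains the factor $\prod_iS_i$ exactly once, and this factor cancels on normalization. Hence $\nu_v=(1+o(1))\hat\nu_v$, where $\hat\nu$ is $\mathcal F$-measurable. The two-way flux on the $i$-th deep pair is
$$\Phi_i=F_{ab}+F_{ba}=(1+o(1))\,g_iS_i,\qquad g_i=\hat\nu_aR_{ab}+\hat\nu_bR_{ba}.$$
Lemma 4(iii) gives $\Phi_i\lesssim S_i$, so $g_i\lesssim1$.

*Step 2: the deep pairs carry the stationary mass.* States outside deep pairs have $F_a\lesssim D_a\le N^{z_0-\eta}$. By Eq. (C3), their total flux is
$$\lesssim\sum_k\min\big(N^{z_0-\eta},N^{z(u_k)}\big)\le N^{z_0-c'}$$
for some $c'>0$, because $u+z(u)$ has its only maximum at $u=0$.

Both states of the $i$-th deep pair have $F_a=\Phi_i/2+O(N^{3\delta})$, by Lemmas 1(c) and 4. Since $A\doteq N^{z_0}$, it remains to show that the ranked, normalized values $g_iS_i$ converge to ${\rm PD}(\alpha)$. Note that the two largest of these values are $\doteq N^{z_0}$, since $F_{(1)}\doteq F_{(3)}\doteq N^{z_0}$.

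*Step 3: Poisson limit.* Let $\Lambda(t)=\sum_i\bar G(t/g_i)$, and choose an $\mathcal F$-measurable $t_\ast$ with $\Lambda(t_\ast)=1$. Given $\mathcal F$, the largest $g_iS_i$ exceeds $t_\ast$ with probability at least $1-e^{-1}$. By Markov's inequality, the second largest is at most $t_\ast$ with probability at least $1/2$. Step 2 then forces $t_\ast\doteq N^{z_0}$, so $t_\ast/g_i\gtrsim N^{z_0}$ for all $i$.

For every fixed $\zeta>0$ we have $n\bar G(N^{z_0+\zeta})\to0$, since its expectation is at most $N^{2-j(z_0+\zeta)+o(1)}$. Thus, for fixed $s>0$, the indices with $t_\ast/g_i>N^{z_0+2\zeta}$ contribute $o(1)$ to $\Lambda(st_\ast)$. For the other indices, Eq. (E1) gives
$$\bar G(st_\ast/g_i)=s^{-\alpha+O(\zeta)}\,\bar G(t_\ast/g_i).$$
Letting $\zeta\to0$, we get $\Lambda(st_\ast)\to s^{-\alpha}$. The individual terms are at most $\bar G(N^{z_0-\eta/2})\to0$. The conditionally independent points $g_iS_i/t_\ast$ therefore converge to a Poisson process of intensity $\alpha s^{-1-\alpha}ds$.

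*Step 4: small points do not affect the normalization.* Choose $\zeta$ and $\alpha'$ with $j'(z_0+\zeta)<\alpha'<1$. Whp no $S_i$ exceeds $N^{z_0+\zeta}$. Below that level $s^{\alpha'}\bar G(s)$ is nondecreasing, by Eq. (E1), so
$$\mathbb E[S_i\,1_{\{S_i\le s\}}\mid\mathcal F]\le\int_0^s\bar G(s')\,ds'\le\frac{s\,\bar G(s)}{1-\alpha'} .$$
Fix $\vartheta>0$ and apply this with $s=s_i:=\min(\vartheta t_\ast/g_i,\,N^{z_0+\zeta})$. We obtain
$$\mathbb E\Big[\sum_i\frac{g_iS_i}{t_\ast}1_{\{S_i\le s_i\}}\,\Big|\,\mathcal F\Big]\le\frac{\vartheta}{1-\alpha'}\Big[\Lambda(\vartheta t_\ast)+n\bar G(N^{z_0+\zeta})\Big]\to\frac{\vartheta^{1-\alpha}}{1-\alpha'} .$$
The limit vanishes as $\vartheta\to0$. Hence the ranked points and their sum converge jointly, and the normalized points converge to ${\rm PD}(\alpha)$. $\square$
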